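# Complexity Analysis of Memoryless Real-Time Search Applied to Reaching a Goal in Eulerian Domains

Claude

*Autonomous unpublished manuscript*

Keywords: Search (Real-Time Search), Machine Learning (Reinforcement Learning), Graph Exploration

## Abstract

Q-learning is memoryless: it keeps all of its information in the states, and passes information only from its new state back to its former state. In an Eulerian state space with $n$ states and $e$ actions it can need $\Theta(en)$ steps to reach a goal, whereas an agent with internal memory needs only $O(e)$. We ask how much of this gap is caused by the lack of memory, and show that the answer lies strictly between the two bounds. We present the *exit-learning algorithm*, a memoryless algorithm that needs $O(e\sqrt n)$ steps in Eulerian state spaces and retains the worst-case guarantee of Q-learning in all others. We then prove that $\Omega(e\sqrt n)$ steps are necessary for every deterministic memoryless algorithm whenever $2n\le e\le n^{3/2}$, however much it stores in the states. In terms of $e$ alone, the complexity is therefore $\Theta(e^{3/2})$. Randomization does not make it linear, but a single bit of internal memory does. We also determine the effect of look-ahead, and show that finding optimal policies is strictly harder for memoryless algorithms than reaching a goal.

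## 1 Introduction

Suppose that an agent is placed in an unknown directed graph and has to find a goal by moving along the edges. Koenig and Simmons [6] showed that suitably initialized Q-learning solves this task in $O(ed)$ steps, where $d$ is the depth of the state space. They also observed that Q-learning is **memoryless**: it writes into the states, but carries nothing with it, and so information moves only against the direction of travel. In general state spaces this restriction costs nothing, since every uninformed algorithm can need $\Omega(en)$ steps.

Eulerian state spaces behave differently. Q-learning can still need $\Omega(en)$ steps, but the algorithm of Deng and Papadimitriou [4] needs only $O(e)$. The explanation offered in [6] is that the second algorithm knows that the state space is Eulerian. However, it also has internal memory. This raises the question that we study: how fast can a *memoryless* algorithm be in an Eulerian state space?

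The best earlier bound that we know of is $O(ed)$. It is attained by Q-learning and, on average, by random walks [6], and also by edge counting [7] and the rotor-router [9, 11], which spread their departures evenly over the actions of each state. The closest work is by Menc, Pająk, and Uznański [8]. They showed that an agent that passes no information between states needs $\Omega(n^2)$ steps on paths and $\Omega(n^3)$ steps on some undirected graphs, so that the rotor-router is optimal for such agents. Their model excludes Q-learning, and our upper bound shows that their lower bounds fail once information can move backward. Bojko et al. [3] explore trees in linear time with a constant amount of internal memory. Böckenhauer et al. [2] study memoryless agents that read the neighboring states, but in undirected graphs and with the aim of minimizing storage.

We use the notation of [6]. The state space is deterministic and strongly connected. It has $n\ge2$ states and $e=\sum_s|A(s)|$ actions, where $A(s)$ is the set of actions of state $s$. Duplicate actions and identity actions are allowed. The **goal distance** $gd(s)$ is the distance from $s$ to the nearest goal, and the **depth** $d\le n-1$ is the largest distance between two states. A state space is **Eulerian** iff every state is entered by as many actions as leave it. It is **1-step invertible** iff it has no duplicate actions and every action can be undone by one action. As in [6], the agent can identify its current state. We model this with distinct **names** from $\{1,\dots,n^3\}$, assigned arbitrarily.

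Formally, our results are the following. One deterministic memoryless algorithm, with no prior knowledge, reaches a goal in $O(ed)$ steps in every state space, in $O(e\sqrt n)$ steps in Eulerian ones, and in $2e$ steps in 1-step invertible ones. In Eulerian state spaces, deterministic memoryless algorithms need $\Omega(\min(e\sqrt n,n^2))$ steps. Even if $e\le 2n$, randomized ones need $\Omega(n^{7/5})$ steps on average, and deterministic ones need $\Omega(n^2)$ steps to find an optimal policy. The main text explains the results, and the appendix contains the proofs.

## 2 Memoryless Algorithms

The following definition formalizes the description in [6, Section 2.1]. Every state holds a **record**. Initially, the record contains the name of the state, its number of actions, and whether it is a goal.

**Definition 1** *A deterministic algorithm is* **memoryless** *iff the action that it selects in state $s$ is a function of the record of $s$, and, when this action leads to $s'$, it replaces the record of $s$ with a function of the records of $s$ and $s'$. Nothing else is changed or remembered.*

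**Definition 2** *An algorithm is* **memoryless with look-ahead** *$r\ge1$ iff both functions may also depend on the records reached from $s$ by all action sequences of length at most $r$. It still changes only the record of $s$.*

Q-learning satisfies Definition 1. Value-iteration has look-ahead one, and so does every algorithm that satisfies Definition 1. A randomized algorithm is a probability distribution over deterministic ones. Our lower bounds allow records of any size, any amount of computation, and prior knowledge of $n$ and $e$.

## 3 Reaching a Goal State with Exit-Learning

### 3.1 Tours and Exits

Assume that the state space is Eulerian, and that the agent ignores goals and executes an unexplored action whenever it can. A **tour** is a maximal sequence of consecutive steps that execute unexplored actions. Every tour ends in the state in which it began, which we call its **anchor**. The **home tour** of $s$ is the first tour that contains $s$. The **home exit** of $s$ is the last action of $s$ on its home tour.

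The home exits lead from every state to the start state. By the last-exit principle of van Aardenne-Ehrenfest and de Bruijn [1], the agent would therefore cover the state space if every state executed its actions once more, with the home exit last. The difficulty is that a state does not notice when its home tour ends. Only the last step of the tour notices, and the news moves backward by one state per action execution.

Our algorithm spreads the news with a budget of $T$ executions per action. This suffices for tours with fewer than $T$ states. Larger tours are crossed by plain repetition, and we show that $O(n/T)$ executions per action suffice for all of them together. The two costs balance at $T\approx\sqrt n$, which is found by doubling.

### 3.2 The Exit-Learning Algorithm

Number the actions of each state $s$ from $1$ to $|A(s)|$. Every state follows its own **schedule**, which lists the actions for its successive departures. A schedule is a sequence of **blocks** of four kinds:

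- A **forward round** lists every action once, in increasing order.
- A **backward round** lists every action once, in decreasing order.
- An **exit round** is a forward round in which the action $exit(s)$ is moved to the end.
- A **$T$-learning block** lists the actions in decreasing order, each one $T$ times in a row.

Block 1 is a forward round and block 2 is an exit round. They are followed by the **stages** $T=1,2,4,\dots$ Stage $T$ consists of a $T$-learning block and then $T$ **triples**. A triple is a backward round, a forward round, and an exit round, in this order.

A state that finds evidence that the state space is not Eulerian abandons its schedule and **switches** permanently to Q-learning. Figure 1 shows the complete algorithm.

---

Initially no state has switched, $exit(s)=1$, $q(s,i)=0$, and $dest(s,i)$, $next(s,i)$, and $label(s,i)$ are blank.

1. Let $s$ be the current state. Stop if it is a goal.
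2. If $s$ has switched, execute an action $i$ with smallest $q(s,i)$, reaching $s'$. Set $q(s,i):=1+\min_{i'}q(s',i')$ and go to 1.
3. Execute the next action $i$ on the schedule of $s$, reaching $s'$, and advance the schedule. Let $j$ be the number of the block to which this step belongs.
4. If $s'$ has switched, or if $j\ge2$ and $s'$ has taken no step of block $j-1$, then let $s$ switch and go to 1.
5. If $j=1$:
   - (a) Set $dest(s,i)$ to the name of $s'$. If $s'$ has completed block 1, set $label(s,i)$ to the name of $s'$. Otherwise set $next(s,i)$ to the next action on the schedule of $s'$.
   - (b) If some $i'$ has $next(s',i')=1$ and $dest(s',i')$ equal to the name of $s$, set $exit(s):=i$.
6. If block $j$ is a learning block:
   - (a) If $label(s,i)$ is blank and $i$ has been executed before in this block, let $i'$ be the action that $s'$ executed most recently. If $label(s',next(s,i))$ or $label(s',i')$ is not blank, copy such a label to $label(s,i)$.
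   - (b) If the block is now complete and $label(s,1)$ is not blank, set $exit(s)$ to the largest action of $s$ with the same label as action 1.
7. Go to 1.

Figure 1: The exit-learning algorithm

---

A step reads only the records of $s$ and $s'$ and changes only that of $s$, so the algorithm is memoryless. It stores $O(\log e)$ bits per action. As for Q-learning, the time per step is linear in the number of actions of the two states.

### 3.3 Complexity Analysis

Line 4 preserves the guarantee of Q-learning.

**Theorem 1** *The exit-learning algorithm reaches a goal after at most $9ed$ steps in every state space.*

In an Eulerian state space no state ever switches, and the label of an action names the anchor of its tour. Although the states do not coordinate, a learning block makes the agent run $T$ times around each cycle of a fixed cycle decomposition. This carries the labels backward around every short cycle.

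**Lemma 1** *Let the state space be Eulerian. If the home tour of $s$ contains fewer than $T$ distinct states, then $exit(s)$ is the home exit of $s$ throughout the triples of stage $T$.*

The proof of the next theorem compares how many triples different states have completed. A state that knows its home exit is never behind the state to which that exit leads. Two states on the same tour are at most two triples apart. Finally, every state can be linked to the start state through at most $2n/T$ large tours.

**Theorem 2** *The exit-learning algorithm reaches a goal after at most $32e\sqrt n$ steps if the state space is Eulerian.*

If actions can be undone, line 5(b) finds suitable exits immediately.

**Theorem 3** *The exit-learning algorithm reaches a goal after at most $2e$ steps if the state space is 1-step invertible.*

Theorem 3 is optimal up to a constant factor, since every uninformed algorithm can need $\Omega(e)$ steps [6].

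## 4 Reaching a Goal State with any Memoryless Algorithm

We now show that Theorem 3 cannot be extended to Eulerian state spaces. The reason is that a one-way path delays information.

A **corridor** of length $L$ is a path $c_1,\dots,c_L$ of non-goal states, none of them the start state, each with one entering and one leaving action. The action of $c_L$ may lead anywhere. A **fork** consists of a non-goal state with two actions, called its **junction**, and two corridors that these actions enter.

**Lemma 2** *Fix a deterministic memoryless algorithm with look-ahead $r$, and a fork whose corridors have length $rK$. Until one corridor has been selected $K$ times, the sequence of selections at the junction depends only on the names in the fork.*

### 4.1 Deterministic Algorithms

By Lemma 2, a fork makes its first $K$ decisions without knowing where its corridors lead. We can thus apply the path argument of [8] to a chain of $K$ forks, which has $\Theta(rK^2)$ states. To make the bound grow with $e$, we hide the chain among decoys and make every retreat from them expensive.

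**Theorem 4** *Let $n\ge12r$ and $e\ge2n$. For every deterministic memoryless algorithm with look-ahead $r$, there is an Eulerian domain with $n$ states and at most $e$ actions in which it needs*
$$\Omega\left(\min\left(e\sqrt{n/r},\ n^2/r\right)\right)$$
*steps to reach the goal. For $e=2n$, the domain has at most two actions per state and no duplicate or identity actions.*

Theorems 2 and 4 answer our question. The worst-case complexity of memoryless search in Eulerian state spaces is $\Theta(e\sqrt n)$ for $2n\le e\le n^{3/2}$. Since $n\le e$, it is $\Theta(e^{3/2})$ as a function of $e$ alone.

### 4.2 Randomized Algorithms

An adversary cannot predict the selections of a randomized algorithm. We therefore orient the forks at random and use the symmetry between their corridors.

**Theorem 5** *For every randomized memoryless algorithm with look-ahead one and every large $n$, there is an Eulerian domain with $n$ states and at most two actions per state in which it needs $\Omega(n^{7/5})$ steps on average.*

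### 4.3 Comparison to Algorithms with Internal Memory

These lower bounds allow any amount of information to move backward in each step. One bit that moves forward is worth more. The following algorithm is a variant of the one in [4] that uses last exits in place of recursion.

**Theorem 6** *An algorithm that carries one bit of internal memory, and accesses only the record of its current state, can reach a goal after at most $3e$ steps in every Eulerian state space.*

## 5 Finding Optimal Policies

In the second task of [6], the agent does not stop at goals. It decides when to stop from the records that it may read. At that time, the record of every non-goal state must determine an action that begins a shortest path to a goal.

For Q-learning, this task has the same worst-case complexity as reaching a goal [6]. The same holds in Eulerian state spaces for agents with unlimited internal memory, which can learn a map in $O(e)$ steps. For the best memoryless algorithms, however, the two tasks differ.

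**Theorem 7** *Every deterministic memoryless algorithm with look-ahead one can need $\Omega(n^2)$ steps to find an optimal policy in an Eulerian state space with $e=n+1$.*

Thus, if $e=O(n)$, bi-directional Q-learning (version 1 in [6], with the depth bound $n-1$) is already optimal among memoryless algorithms, although a goal can be reached in $O(n^{3/2})$ steps.

## 6 Extensions

With look-ahead $r$, line 6(a) can move a label by $r$ states at a time. This matches Theorem 4.

**Theorem 8** *Let $1\le r\le n/12$ and $2n\le e\le n\sqrt{n/r}$. The worst-case complexity of reaching a goal in Eulerian state spaces with deterministic memoryless algorithms of look-ahead $r$ is $\Theta(e\sqrt{n/r})$.*

In particular, if $e=O(n)$, linear complexity requires a look-ahead of $\Omega(n)$.

## 7 Further Problems

Three questions remain open.

- For $e>n^{3/2}$, our bounds are $\Omega(e+n^2)$ and $O(e\sqrt n)$. Also, the domains of Theorem 4 use duplicate actions when $e/n$ is large.
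- For randomized algorithms and $e=O(n)$, the exponent lies between $7/5$ and $3/2$.
- Exit-learning uses the names of the states, and Q-learning does not. We do not know whether Theorem 2 can be matched deterministically without names.

## 8 Conclusion

The lack of internal memory explains a factor of $\sqrt n$ in the gap between Q-learning and the Deng-Papadimitriou algorithm. The other factor of $\sqrt n$ can be removed without memory and without knowing that the state space is Eulerian. Figure 2 summarizes the worst-case complexities of deterministic algorithms. The outer columns follow from [4, 6].

| Task and state space | Q-learning | Best memoryless | Best with memory |
|---|---|---|---|
| goal, general, $e\ge 2n$ | $\Theta(en)$ | $\Theta(en)$ | $\Theta(en)$ |
| goal, Eulerian, $2n\le e\le n^{3/2}$ | $\Theta(en)$ | $\Theta(e\sqrt n)$ | $\Theta(e)$ |
| goal, Eulerian, $e=O(n)$ | $\Theta(n^2)$ | $\Theta(n^{3/2})$ | $\Theta(n)$ |
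| goal, 1-step invertible, $e=O(n)$ | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(n)$ |
| optimal policy, Eulerian, $e=O(n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n)$ |

Figure 2: Complexities with and without internal memory

# Appendix

## A Upper Bounds

A step has **rank** $j$ iff it belongs to block $j$ of the state in which it is taken. Block $j$ lists every action the same number $m_j$ of times, and $m_j$ does not depend on the state. Let $M_j:=m_1+\dots+m_j$.

If block $j$ belongs to stage $T$, then $j\ge3T$ and $M_j-j<2T$. Hence $M_j\le2j$ for all $j$. If $j$ is the last block of stage $T$, then $M_j=2+4(2T-1)<8T$.

### A.1 Arbitrary State Spaces

**Proof of Theorem 1:** We first show, by induction on $gd(s)\ge1$, that the scheduled steps from $s$ have rank at most $2gd(s)-1$. If $gd(s)=1$, then $s$ cannot complete block 1 without reaching a goal. Otherwise, let $s'$ be a successor with $gd(s')=gd(s)-1$, and suppose that $s$ takes a step of rank $j+1\ge3$. Then $s$ has moved to $s'$ in block $j$ without switching, so $s'$ has taken a step of rank $j-1$. Thus $j-1\le2gd(s)-3$, as required. It follows that there are at most $eM_{2d}\le4ed$ scheduled steps.

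For the steps of line 2 we adapt the potential argument of [6]. Let $u(s):=\min_iq(s,i)$. By induction on time, $q(s,i)\le1+u(s')$ whenever action $i$ leads to $s'$, and no value ever decreases. Goals have $u=0$. Hence $u(s)\le gd(s)\le d$ and $q(s,i)\le d+1$.

Let $g_t$ be the $u$-value of the current state before step $t$, and let $\Delta_t\ge0$ be the increase of the sum of all $q$-values in that step. A step of line 2 that changes the state has $\Delta_t=1+g_{t+1}-g_t$. One that does not has $\Delta_t=1$ and $g_{t+1}\le g_t+1$. In both cases,
$$1\le2\Delta_t-(g_{t+1}-g_t).$$

A scheduled step has $g_t=0$. It can have $g_{t+1}>0$ only if it enters a switched state. Its own state then switches, so this happens at most $n$ times. The scheduled steps therefore contribute at most $nd$ to the sum of all differences $g_{t+1}-g_t$, and this sum is non-negative. So line 2 is executed at most $2e(d+1)+nd\le5ed$ times. ∎

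### A.2 Closed Walks in Eulerian State Spaces

In A.2 to A.5 the state space is Eulerian. We remove the goal test and line 4, and bound the time at which the resulting infinite run has visited every state. Lemma 4 shows that removing line 4 changes nothing.

A set of steps is **balanced** iff it enters every state as often as it leaves it. A time is **$j$-quiet** iff the current state has completed block $j$. The next lemma is a version of the usual argument for rotor-routers [9, 11].

**Lemma 3** *Every maximal sequence of consecutive steps of rank at most $j$ is a closed walk.*

Proof: The sequence is finite, and by induction all earlier such sequences are closed. Its final state $w$ has completed block $j$, so steps of rank at most $j$ have left $w$ exactly $M_j|A(w)|$ times. If the sequence did not begin in $w$, they have entered $w$ once more than that. But only $|A(w)|$ actions enter $w$, each at most $M_j$ times. ∎

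In particular, the first $j$-quiet time occurs in the start state, after at most $eM_j$ steps.

**Lemma 4** *At a $j$-quiet time, the following hold for all $i\le j$.*

*(a) The steps of rank $i$ taken so far are balanced.*

*(b) If $w$ has completed block $i$, then every action that enters $w$ has been executed $m_i$ times with rank $i$.*

*(c) If $w$ has completed block $i$, then every successor of $w$ has taken a step of rank $i$.*

*Moreover, the condition of line 4 never holds, and every action is eventually executed.*

Proof: The time is also $i$-quiet and $(i-1)$-quiet. By Lemma 3, the steps of rank at most $i$ are balanced, and so are those of rank at most $i-1$. This gives (a). Parts (b) and (c) follow by counting entries and departures.

A step of rank $j\ge2$ is taken at a $(j-1)$-quiet time, so (c) shows that no state is ever the first to switch. Finally, by (c), a state at distance $x<j$ from the start state has completed block $j-x$ at the first $j$-quiet time. ∎

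The tours are the closed walks of Lemma 3 for $j=1$. They partition the actions. A step of rank 1 is the last step of its tour iff it enters a state that has completed block 1. Thus, line 5(a) labels the last action of each tour with the name of the anchor. For every other action, it records the action that follows on the tour.

An anchor has no unexplored action after its tour, so different tours have different anchors. The first anchor is the start state. Every later tour is preceded by the execution of an explored action, so its anchor lies on an earlier tour.

**Lemma 5** *Begin in any state. While the current state is not the start state, either follow its home exit or jump to the anchor of its home tour. This process ends.*

Proof: A jump reaches the start state or a state with an earlier home tour. Following the home exit of $s$ reaches a state $w$ on the home tour $W$ of $s$. Suppose that $w$ is not the start state and has no earlier home tour. Then $w$ is not the anchor of $W$. So $W$ leaves $w$ again, and the home exit of $w$ comes later on $W$ than that of $s$. ∎

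### A.3 Learning the Exits

We split the tours into simple cycles by erasing loops, as in [10]. Follow a tour and maintain a simple path from its anchor. Whenever a step enters a state on this path, remove the cycle that it completes, and call the step the **closing action** of that cycle. Number the cycles of all tours in the order of their removal. The construction has two properties.

- **(C1)** The actions $1,2,\dots$ of a state lie on cycles with strictly increasing numbers, since each one is removed before the next is executed.
- **(C2)** If $C$ is not the last cycle of its tour, then the action that follows its closing action lies on a cycle $C^+$ of the same tour with a larger number. The cycles $C$ and $C^+$ share a state. Iterating $C\mapsto C^+$ leads to the last cycle of the tour, which contains the anchor.

Let block $j$ be a forward round, a backward round, or a learning block. The **lap** $(C,t)$ consists of the $t$-th execution with rank $j$ of every action of $C$. It is **complete** once all of these steps have been taken. Order the laps by increasing cycle number in a forward round, and otherwise by decreasing cycle number and then by increasing $t$. By (C1), every state takes its steps of rank $j$ in this order.

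**Lemma 6** *For such a block $j$:*

*(a) When a state takes a step of rank $j$, all of its earlier steps of rank $j$ belong to complete laps.*

*(b) At a $j$-quiet time, all steps of rank $j$ taken so far belong to complete laps.*

Proof: Let $P$ be the set of steps of rank $j$ that have been taken and whose laps are incomplete. We show by induction that $P$ is a simple path, possibly empty, along which the laps are non-increasing.

Consider a step of rank $j$ from $s$ to $s'$ that belongs to lap $\lambda$. Before this step, the steps of smaller rank are balanced. The steps of rank at most $j$ form closed walks and one walk, possibly empty, that ends in $s$. Complete laps are balanced. Hence, if $P$ is not empty, it ends in $s$. In either case no step of $P$ leaves $s$, which gives (a).

If $P$ is not empty, let $\mu$ be the lap of its last step. The state $s$ lies on the cycle of $\mu$ and has not taken its step of $\mu$, so $\lambda\le\mu$. We distinguish three cases.

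- $s'=s$. Then $\lambda$ consists of this one step, and $P$ does not change.
- $s'\ne s$ and $s'$ is not on $P$. Then $s'$ has not taken its step of $\lambda$. So $\lambda$ remains incomplete, and the new step extends $P$.
- $s'\ne s$ and $s'$ is on $P$. Its step on $P$ belongs to a lap $\nu\ge\mu\ge\lambda$. Since $s'$ lies on the cycle of $\lambda$, it has already taken its step of $\lambda$. That step is in $P$, so $\nu=\lambda$. Thus, the part of $P$ from $s'$ onward and the new step form a cycle within $\lambda$. This cycle is all of $\lambda$, and it disappears from $P$.

The invariant holds in every case. At a $j$-quiet time, $P$ is balanced by Lemma 4(a) and therefore empty, which gives (b). ∎

**Proof of Lemma 1:** Consider a step of lap $(C,t)$ with $t\ge2$ in a learning block. By Lemma 6(a), lap $(C,t-1)$ is complete. Lap $(C,t)$ was incomplete before this step, so by Lemma 6(a) and (b), no state has taken any step after its step of $(C,t)$. Hence:

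$(*)$ *For every state on $C$, the most recently executed action is its action on $C$.*

Both labels that line 6(a) inspects thus belong to actions on the same tour as the executed action. By induction, every label that is not blank names the anchor of the tour of its action.

Now let $W$ be a tour with fewer than $T$ distinct states, and consider the $T$-learning block. Suppose that an action lies $x\ge0$ places before the closing action on a cycle $C$ of $W$. Then $x+2\le|C|+1\le T$. We claim that the action has a label after its step of lap $(C,x+2)$. We use induction over the cycles of $W$ in decreasing order, and then over $x$.

Let $x=0$. If $C$ is the last cycle of $W$, the action was labeled by line 5(a). Otherwise, lap $(C,1)$ is complete when the step is taken. So the successor state has already taken all $T$ of its steps on $C^+$. Its action on $C^+$ has a label by induction, and line 6(a) finds this label through $next$.

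Let $x>0$. Lap $(C,x+1)$ is complete when the step is taken, so the following action on $C$ has a label by induction. Line 6(a) finds it by $(*)$. This proves the claim.

If $W$ is the home tour of $s$, then at the end of the block exactly the actions of $s$ on $W$ carry the name of its anchor. Action 1 is among them. So line 6(b) selects the home exit. ∎

### A.4 Eulerian State Spaces

**Proof of Theorem 2:** Let $T$ be the smallest power of two larger than $2\sqrt n$, and let $j$ be the last block of stage $T$. Consider the first $j$-quiet time, which occurs after at most $8Te\le32e\sqrt n$ steps. Let $\ell(s)$ be the number of triples of stage $T$ that $s$ has completed by then. The start state has $\ell=T$. It suffices to show that $\ell(s)>0$ for every $s$.

Call a tour **small** iff it has fewer than $T$ distinct states, and **large** otherwise. We use two inequalities.

*(1) If the home tour of $s$ is small and its home exit leads to $w$, then $\ell(s)\ge\ell(w)$.*

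Assume $\ell(w)\ge1$. The state $w$ has completed the exit round of triple $\ell(w)$. By Lemma 4(b), $s$ has executed its home exit in that round. By Lemma 1, this step completes the triple at $s$.

*(2) If $v$ and $w$ lie on the same tour, then $\ell(v)\ge\ell(w)-2$.*

Assume $x:=\ell(w)\ge3$. We use Lemma 6(b) and (C2) throughout. In the backward round of triple $x$, the state $w$ has executed an action on some cycle of the tour, so the lap of that cycle is complete. If the lap of a cycle $C$ is complete in this round, then so is the lap of $C^+$, because their common state serves $C^+$ first. Thus, the lap of the last cycle is complete, and the anchor has begun triple $x$.

The anchor has therefore completed the forward round of triple $x-1$, and the lap of the last cycle is complete in that round. If the lap of $C^+$ is complete in a forward round, then so is the lap of $C$. Hence, all laps of the tour are complete in that round. So $v$ has begun triple $x-1$, which proves (2).

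Now apply Lemma 5 to a state $s$, following the home exit if the home tour is small and jumping if it is large. If there is no jump, then $\ell(s)\ge T$ by (1). Otherwise, let $V_1,\dots,V_y$ be the tours in which the jumps occur, in order, and let $L(V)$ be the minimum of $\ell$ on $V$. By (1) and (2),
$$\ell(s)\ge L(V_1),\qquad L(V_y)\ge T-2,\qquad L(V_a)\ge L(V_b)-2,$$
where the last inequality holds whenever $b=a+1$ or $V_a$ and $V_b$ share a state.

Choose a shortest subsequence from $V_1$ to $V_y$ in which consecutive members are related in one of these two ways, and let $z$ be its number of members. Members that are not consecutive are disjoint, since the subsequence could otherwise be shortened. Taking every second member gives at least $z/2$ disjoint sets of at least $T$ states. Thus $z\le2n/T$, and
$$\ell(s)\ge T-2z\ge T-4n/T>0.\qquad∎$$

### A.5 State Spaces that are 1-Step Invertible

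**Proof of Theorem 3:** For a state $v$ other than the start state, call the state from which it is first entered its parent. The action that enters $v$ first is the only one that leads to $v$ and has $next=1$. So line 5(b) sets $exit(v)$ to the action that leads to the parent.

Consider the first 2-quiet time, which occurs after at most $2e$ steps. The start state has completed block 2. If the parent of $v$ has completed block 2, then so has $v$, by Lemma 4(b). Hence, every visited state has executed all of its actions. By strong connectivity, all states have been visited. ∎

### A.6 One Bit of Internal Memory

**Proof of Theorem 6:** Each state counts how often each of its actions has been executed. The bit $b$ is initially 0. In state $s$, the agent applies the first applicable rule.

1. If some action has count 1, and either $b=1$ or no action has count 0: set $exit(s)$ to the largest action with count 1, unless it has been set before. Execute the smallest action with count 1 and set $b:=1$.
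2. If some action has count 0: execute the smallest such action and set $b:=0$.
3. If some action has count 2: execute one, choosing $exit(s)$ only if there is no other, and set $b:=0$.

We again ignore goals. Suppose that no action has count 1, that the unexplored actions are balanced, and that the current state has one. Rule 2 then applies until the agent enters a state without unexplored actions. By balance, it has walked a closed tour. Rule 1 then repeats this tour step by step, and sets $exit(s)$ to the home exit in every new state. Afterwards, again no action has count 1 and the unexplored actions are balanced.

The steps of rule 3 therefore form one walk from the start state that repeats no action. When no rule applies, this walk is closed, since the state space is Eulerian. Call a state finished iff all of its actions have count 3 at that time. The start state is finished. By balance, every action that enters a finished state has count 3. So a visited state whose home exit leads to a finished state is finished.

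The argument of Lemma 5 shows that the home exits lead from every visited state to the start state. Thus, all visited states are finished, and all states have been visited. No action was executed more than three times. ∎

### A.7 Look-Ahead

**Proof of Theorem 8:** The lower bound is Theorem 4. For the upper bound, change line 6(a) as follows. Trace $r$ actions from $s$, beginning with $i$ and continuing with the most recently executed action of each state reached. For each traced action, inspect its label, the label of the action named by its $next$ field, and the label of the most recently executed action of its successor. Copy any label found. All of these records are within look-ahead $r$.

By $(*)$, the traced actions lie on one cycle, so the labels remain correct. The induction in the proof of Lemma 1 now shows that an action $x$ places before the closing action has a label after its step of lap $(C,2+\lfloor x/r\rfloor)$. Indeed, if $x<r$, the closing action is traced. If $x\ge r$, the action $r$ places ahead was labeled by the preceding lap.

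Lemma 1 thus holds for all tours with at most $(T-1)r$ states. Calling these tours small, the proof of Theorem 2 gives $\ell(s)\ge T-4n/((T-1)r)$ for $T\ge2$. This is positive once $T-1\ge2\sqrt{n/r}$. ∎

## B Lower Bounds

### B.1 Forks and Chains

**Proof of Lemma 2:** We show by induction on $t$ that the record of $c_p$ after $t$ traversals of its corridor depends only on the names in the corridor, provided that $p+rt\le rK$. This is clear for $t=0$. The $t$-th update of $c_p$ reads only $c_p,\dots,c_{p+r}$. Each of these states has been updated exactly $t-1$ times, and $(p+r)+r(t-1)\le rK$.

The junction reads only its own record and the first $r$ states of each corridor. While both corridors have been traversed at most $K-1$ times, the records of these states depend only on the names and on the numbers of traversals. By induction, the records and selections of the junction depend only on the names. ∎

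Write down the selections of the junction until one corridor has occurred $K$ times. Then append copies of the other corridor until it also occurs $K$ times. We call the result the **word** of the fork. Once one corridor is designated as forward and the other as backward, let $b(f)$, for $1\le f\le K$, be the number of backward symbols before the $f$-th forward symbol. This function is non-decreasing.

A **chain** consists of forks with junctions $v_1,\dots,v_k$ and a goal $v_0$, whose only action leads to $v_1$. The forward corridor of $v_i$ leads to $v_{i-1}$. For $i<k$, its backward corridor leads to $v_{i+1}$. The agent starts outside the chain and can enter it only at $v_k$.

Suppose that the agent reaches the goal. Let $F_i$ and $B_i$ be the numbers of forward and backward departures from $v_i$ up to then, and let $b_i$ be the function of fork $i$. Then
$$F_1=1,\qquad F_{i+1}=B_i+1\ \ (i<k),\qquad B_i\ge b_i(\min(F_i,K)).\tag{3}$$

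The second relation holds because the crossings between $v_{i+1}$ and $v_i$ alternate in direction, and the first and last ones are forward. For the third, let $f=\min(F_i,K)$. If the $f$-th forward symbol was not appended, the junction follows the word up to this symbol. If it was appended, the junction makes $K=b_i(f)$ backward departures before its $f$-th forward one.

### B.2 Deterministic Algorithms

**Proof of Theorem 4:** Let $k=K=\lfloor\sqrt{n/(12r)}\rfloor$ and $N=\min(k,\lfloor e/n\rfloor-1)$. Then $N\ge\min(k,e/(3n))$.

Take forks $v_1,\dots,v_{k-1}$ and $z_1,\dots,z_N$ with fixed distinct names and corridors of length $rk$. In $v_i$, designate as backward the corridor whose $i$-th occurrence comes first in the word. In each $z_j$, do the same with the $k$-th occurrence. The forks and one goal use at most $2k(2rk+1)\le n/2$ states.

The remaining $H\ge n/2$ states form a path $h_1,\dots,h_H$, with $N$ duplicate actions from each state to the next. The state $h_H$ has one action to each $z_j$, and the backward corridor of each $z_j$ leads to $h_1$. The start state is $h_1$. We complete the construction in $N+1$ ways.

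- In $D_0$, the forward corridor of every $z_j$ leads back to $z_j$. The other forks and the goal are omitted. This state space serves only for comparison.
- In $D_j$, for $1\le j\le N$, we instead set $v_k:=z_j$ and form the chain $v_0,\dots,v_k$. The forward corridors of the other $z_{j'}$ are as in $D_0$.

Each $D_j$ with $j\ge1$ is Eulerian and strongly connected. It has $n$ states and at most $NH+2(n-H)\le(N+1)n\le e$ actions. For $e=2n$ we have $N=1$, which gives the additional properties in the theorem.

In $D_j$ we have $b_i(i)\ge i$ for all $i$. By (3) and induction, reaching the goal requires $F_i\ge i$ and $B_i\ge i$. So the goal is not reached before the $k$-th backward departure from $z_j$.

Until that departure, $z_j$ selects its forward corridor at most $k-1$ times, by our designation. By the proof of Lemma 2, the first $r$ states of this corridor have the same records in $D_j$ and $D_0$. No state outside this corridor and the forks $v_1,\dots,v_{k-1}$ can see further into it. Each excursion into the corridor either returns to $z_j$ or lasts forever without reaching the goal. Hence, apart from these excursions, the run in $D_j$ copies the run in $D_0$ until the $k$-th backward departure from $z_j$.

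If some $z_j$ never makes $k$ backward departures in $D_0$, then the goal of $D_j$ is never reached. Otherwise, let $z_j$ be the last one to do so. Before it reaches the goal of $D_j$, the agent then makes at least $Nk$ backward departures from $z_1,\dots,z_N$. Each is preceded by its own traversal of $h_1,\dots,h_H$. The number of steps is therefore at least
$$NkH\ge Nkn/2=\Omega\left(\min\left(e\sqrt{n/r},\ n^2/r\right)\right).\qquad∎$$

### B.3 Randomized Algorithms

**Proof of Theorem 5:** It suffices to give a distribution over domains on which every deterministic algorithm needs $\Omega(n^{7/5})$ steps on average.

Let $x=\lfloor(n/5)^{1/5}\rfloor$, $K=x^3$, and $k=x^2$. Form a chain of $k$ forks with corridors of length $K$. The backward corridor of $v_k$ leads to the start state, whose only action leads to $v_k$. Subdivide the action of the goal so that there are $n$ states.

Designate the forward corridors by independent fair coins. For the moment, draw all names independently and uniformly from $\{1,\dots,n^3\}$, and extend the algorithm arbitrarily to repeated names. The words of the forks are then independent and identically distributed, and their distribution does not change if forward and backward are exchanged.

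Let $p(f,g):=\Pr(b_i(f)\ge g)$. This is the probability that the $g$-th backward symbol precedes the $f$-th forward symbol. By symmetry,
$$p(f,g)+p(g,f)=1\qquad\text{for all }f,g\in\{1,\dots,K\}.\tag{4}$$

We treat the crossing numbers as a Markov chain, as is usual for one-dimensional walks [5]. Let $Z_1:=1$ and $Z_{i+1}:=\min(K,b_i(Z_i)+1)$. By (3), $F_i\ge Z_i$, so the number of steps is at least $K(Z_1+\dots+Z_k)$.

Choose $I$ uniformly from $\{1,\dots,k\}$, independently of everything else. Let $Z:=Z_I$ and $Z^+:=Z_{I+1}$, and let $Z'$ be an independent copy of $Z$. Write
$$\mu:=\mathrm E Z,\qquad \kappa:=\Pr(Z=Z'),\qquad \pi:=\Pr(Z=K)\le\mu/K.$$

The function $b_I$ is independent of $(Z,Z')$, so (4) gives $\Pr(b_I(Z)\ge Z')=1/2$. This event implies that $Z^+>Z'$ or $Z^+=Z'=K$. The distributions of $Z^+$ and $Z$ differ by at most $1/k$ in total variation. Therefore
$$\frac12\le\frac{1-\kappa}2+\pi^2+\frac1k.$$

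On the other hand, $Z\le2\mu$ with probability at least $1/2$, and this event covers at most $2\mu$ values. The Cauchy-Schwarz inequality gives $\kappa\ge1/(8\mu)$. Together,
$$\frac1{8\mu}\le\frac{2\mu^2}{x^6}+\frac2{x^2}.$$
If $\mu\le x^2$, the right-hand side is at most $4/x^2$. Hence $\mu\ge x^2/32$ in every case, and $K(Z_1+\dots+Z_k)$ has expectation at least $x^7/32$.

Two names coincide with probability at most $1/(2n)$, and $K(Z_1+\dots+Z_k)\le x^8$. Conditioning on distinct names thus lowers the expectation by at most $x^8/(2n)\le x^3$. What remains is $\Omega(x^7)=\Omega(n^{7/5})$. ∎

### B.4 Finding Optimal Policies

**Proof of Theorem 7:** Let $n=6L+1$, with fixed names. The start state $s$ has two actions. Each enters a loop of $3L$ further states that returns to $s$. In the domain $D(p,q)$, the goals are the $p$-th state of the first loop and the $q$-th state of the second, where $L<p,q\le3L$. The optimal action in $s$ depends on whether $p<q$.

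The first $L$ states of each loop form a corridor. By the proof of Lemma 2, the record and the decisions of $s$ do not depend on $p$ or $q$ while it has made fewer than $L$ departures. During this time, the records and decisions in the first loop depend only on $p$, and those in the second loop depend only on $q$.

Consider the $L$ domains $D(p_i,q_i)$ with $p_i=L+2i-1$ and $q_i=L+2i$, for $1\le i\le L$. Suppose that the algorithm stops in each of them after at most $L-2$ departures from $s$. Then two of them, with indices $i<i'$, have the same number $m$ of departures.

In $D(p_{i'},q_i)$, each of the first $m$ visits to a loop proceeds as it does in one of these two domains. So the algorithm again stops after exactly $m$ departures, with the same record in $s$. This is a contradiction, since $p_i<q_i$ but $p_{i'}>q_i$.

Hence, some domain requires at least $L-1$ departures from $s$, and therefore at least $(L-2)(3L+1)=\Omega(n^2)$ steps. ∎
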